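\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\NSGA}{\mbox{NSGA-II}\xspace}
\newcommand{\omm}{\textsc{OneMinMax}\xspace}
\newcommand{\lotz}{\textsc{LOTZ}\xspace}

\begin{document}
\sloppy
\title{A Short Mathematical Runtime Analysis for the Non-Dominated Sorting
Genetic Algorithm II (\NSGA)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng and Doerr proved that eight variants of the \NSGA with population size at
least $4(n+1)$ cover the Pareto fronts of \omm and
\textsc{LeadingOnesTrailingZeroes} in $O(n\log n)$ and $O(n^2)$ iterations. They
also proved that with population size $n+1$, the simplest variant misses a
constant fraction of the front of \omm for an exponential time. We give short,
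self-contained proofs of all these results, including the tail bounds, with the
same hypotheses and with constants that are at least as good. For the upper
bounds, one telescoping sum controls both the survival selection and the binary
tournaments, on both benchmarks. For the lower bound, one family of independent
local events shows that an iteration ends far from full coverage, whichever
population it starts from.
\end{abstract}

\section{Introduction}

The \NSGA~\cite{DPAM02} is the standard multi-objective evolutionary algorithm
in applications. Runtime guarantees were long available only for much simpler
algorithms such as the SEMO~\cite{LTZ04,GL10}. This changed with the work of
Zheng, Liu, and Doerr~\cite{ZLD22} and its extended version by Zheng and
Doerr~\cite{ZD23}. The latter regards four ways to select parents, two mutation
operators, and the benchmarks \omm and \textsc{LeadingOnesTrailingZeroes}
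(\lotz), whose Pareto fronts have $n+1$ points. It shows that a population size
$N\ge4(n+1)$ gives expected runtimes of $O(n\log n)$ and $O(n^2)$ iterations
(Theorems~2, 6, 8, and~9 there), and that $N=n+1$ can lead to an exponential
runtime (Theorem~12 there).

The upper bounds in~\cite{ZD23} start from the fact that at most four
individuals per objective value have a positive crowding distance. This keeps
good values from being lost. For $N=4(n+1)$, however, it does not show that a
useful parent wins a tournament with constant probability. That step takes three
further lemmas for \omm, and a separate phase structure and case distinction for
\lotz. The lower bound treats populations of high and of low coverage
separately. It needs an exact expected number of doubly covered values, an
analysis of a random removal process, and three applications of the method of
bounded differences.

Later works have reused these arguments or worked under other hypotheses. Dang,
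Opris, and Sudholt~\cite[Lemma~4]{DOS24} and Opris~\cite[Lemma~2]{Opr26} extend
the count of four individuals per value to arbitrary bi-objective functions.
Doerr and Qu~\cite{DQ23a} analyze tournaments on a multimodal problem by invoking
the lemmas of~\cite{ZLD22}. Dang, Opris, Salehi, and Sudholt~\cite{DOSS23} have a
short tournament argument, based on opponents with crowding distance zero, which
needs $N$ to exceed $4(n+1)$ by a constant factor. Bian and Qian~\cite{BQ22}
allow $N\ge2n+2$, but they use crossover and restrict how equal values are
sorted. The exponential lower bounds for more than two objectives~\cite{ZD24}
exploit that most crowding distances are zero, which need not hold here. We know
of no earlier simplification of the lower bound for $N=n+1$.

\textbf{Our Contributions.} We reprove all five theorems of~\cite{ZD23}. The only
external tools are Markov's inequality and the basic Chernoff bound.

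For the upper bounds, we do not count individuals value by value. The finite
crowding distances in a front add up to at most~$4$. So at most $4n+4$
individuals have crowding distance at least $1/n$, and at most $2n+4$ have
crowding distance at least $2/n$. The first number explains why no value is lost.
The second explains why an individual next to a gap wins about half of its
tournaments or more. One progress estimate then serves all eight variants and
both benchmarks (Theorems~\ref{thm:omm} and~\ref{thm:lotz}). As a by-product, the
leading constants for tournament selection drop from $200e/3\approx181$ to $4.3$
on \omm and from $15e\approx41$ to $8.6$ on \lotz.

For the lower bound (Theorem~\ref{thm:lb}), we use that when $N=n+1$, every value
kept twice forces another value to be lost. It thus suffices to find many values
that are not kept exactly once, and we never need to know which individuals are
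removed. Such values arise independently in short blocks of the front, so neither
the distinction by coverage nor bounded differences are needed.

Several ingredients are due to others. Zheng and Doerr~\cite{ZD22} summed
crowding distances to obtain approximation guarantees for small populations; our
point is that this sum also settles survival and tournaments at the threshold
$4(n+1)$. The thresholds $1/n$ and $2/n$ correspond to those in~\cite{ZD23}. From
there we also take the plan of extending the covered part of the front step by
step, and the idea of looking at values with few neighboring parents and at
values covered exactly twice. The calculation in Theorem~\ref{thm:omm} is the
usual one of multiplicative drift analysis~\cite{DJW12,DG13}.

Section~\ref{sec:pre} describes the algorithm. Sections~\ref{sec:omm}
and~\ref{sec:lotz} prove the upper bounds, Section~\ref{sec:lb} proves the lower
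bound, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $[a..b]=\{a,a+1,\dots,b\}$ and maximize functions
$f=(f_1,f_2)\colon\{0,1\}^n\to[0..n]^2$. We call $f(x)$ the \emph{value} of~$x$.
A string $x$ \emph{strictly dominates} $y$ if $f(x)\ge f(y)$ in both components
and $f(x)\neq f(y)$. The \emph{Pareto front} consists of the values of the
strings that no string strictly dominates. Populations are multisets, and a
population \emph{covers} the values of its members.

We use the Chernoff bound in the following form (see, e.g.,
\cite[Section~1.10]{Doe20}). If $X$ is a sum of independent $\{0,1\}$-valued
random variables, $\mu=E[X]$, and $\varepsilon\in[0,1]$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\le(1-\varepsilon)\mu]\le\exp(-\varepsilon^2\mu/2).
\end{equation}

\subsection*{The \NSGA}

The \emph{first front} of a population consists of the members that no other
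member strictly dominates. Removing it and repeating gives the second front, and
so on. The \emph{rank} of an individual is the number of its front.

The \emph{crowding distance} is computed within each front $F$. For each
objective $f_i$, list $F$ as $y_1,\dots,y_s$ by ascending $f_i$, with ties
ordered arbitrarily. From this list, $y_1$ and $y_s$ receive $\infty$, and each
other $y_j$ receives
\begin{equation}\label{eq:cd}
\frac{f_i(y_{j+1})-f_i(y_{j-1})}{f_i(y_s)-f_i(y_1)},
\end{equation}
where $0/0$ is read as~$0$. The crowding distance of an individual is the sum of
what it receives from the two lists. Of two individuals, the one with smaller
rank is \emph{preferred}, and for equal ranks the one with larger crowding
distance. Remaining ties are broken uniformly at random.

The \NSGA starts with a population $P_0$ of $N$ independent, uniformly random
strings. In iteration $t=0,1,\dots$, it creates an offspring population $Q_t$ of
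size~$N$. It then computes ranks and crowding distances in $R_t=P_t\cup Q_t$ and
keeps the $N$ most preferred individuals as $P_{t+1}$. The parents of the
offspring are selected from $P_t$ in one of four ways.
\begin{itemize}
\item \emph{Fair selection:} every individual is selected once.
\item \emph{Uniform selection:} $N$ individuals are drawn independently and
uniformly.
\item \emph{Independent tournaments:} $N$ times independently, two different
individuals are drawn uniformly, and the one preferred in $P_t$ is selected.
\item \emph{Two-permutation tournaments} ($N$ even): two independent, uniformly
random perfect matchings of $P_t$ are drawn, and from each of the $N$ pairs the
individual preferred in $P_t$ is selected.
\end{itemize}
Each selection yields one offspring by an independent mutation. \emph{One-bit
mutation} flips one uniformly chosen bit, and \emph{standard bit-wise mutation}
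flips each bit independently with probability $1/n$. These choices give the
\emph{eight variants} of the algorithm.

The \emph{runtime} $T$ is the smallest $t$ such that $P_t$ covers the Pareto
front. Each iteration costs $N$ fitness evaluations, so the bounds on evaluations
in~\cite{ZD23} follow from bounds on $T$ by multiplying with~$N$. Throughout, we
let
\[
c=4.3<\frac{e^2}{e-1}.
\]

\section{Runtime of the \NSGA on \omm}\label{sec:omm}

The \omm function~\cite{GL10} is $f(x)=(n-|x|,|x|)$, where $|x|$ is the number of
ones in~$x$. No string strictly dominates another, so all individuals have rank
one and the Pareto front is $\{(n-k,k)\mid k\in[0..n]\}$.

The four lemmas of this section hold for every $f\colon\{0,1\}^n\to[0..n]^2$, and
we will use them unchanged for \lotz. The first says that large crowding
distances are rare.

\begin{lemma}\label{lem:few}
For every $d>0$, at most $4+4/d$ individuals of a front have crowding distance at
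least~$d$.
\end{lemma}

\begin{proof}
At most four individuals have infinite crowding distance. In each list, the
numerators in~\eqref{eq:cd} telescope to
$f_i(y_s)+f_i(y_{s-1})-f_i(y_2)-f_i(y_1)$, which is at most twice the
denominator. Hence the finite crowding distances sum to at most~$4$, and at most
$4/d$ of them are at least~$d$.
\end{proof}

The second says that the individuals we need do have large crowding distance. We
call a value $v$ covered by a front $F$ \emph{open} if at least one of
$v+(1,-1)$ and $v+(-1,1)$ is not covered by~$F$.

\begin{lemma}\label{lem:gap}
Every value $v$ covered by a front $F$ is the value of some $x\in F$ with
crowding distance at least $1/n$. If $v$ is open, then $1/n$ can be replaced by
$2/n$.
\end{lemma}

\begin{proof}
Of two different values covered by $F$, one is strictly larger in $f_1$ and
strictly smaller in~$f_2$. So the two lists run through the values in opposite
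orders. If $v$ is the last value in the $f_1$-list, then an individual of value
$v$ has infinite crowding distance. Otherwise, the next value is $v+(a,-b)$ with
integers $a,b\ge1$. The denominators in~\eqref{eq:cd} are at most~$n$. Hence the
last individual of value $v$ in the $f_1$-list receives at least $a/n$, and the
first one in the $f_2$-list receives at least $b/n$. This proves the first claim.
If $v+(1,-1)$ is not covered, then $\max\{a,b\}\ge2$, which proves the second.
The case of $v+(-1,1)$ is symmetric.
\end{proof}

At the threshold $1/n$, the two lemmas show that no value of the first front is
lost.

\begin{lemma}\label{lem:keep}
Let $N\ge4(n+1)$. Then $P_{t+1}$ covers every value covered by the first front
of~$R_t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:few}, at most $4n+4\le N$ individuals of the first front have
crowding distance at least $1/n$. They are preferred to all others, so they
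survive. By Lemma~\ref{lem:gap}, they cover all values of this front.
\end{proof}

At the threshold $2/n$, the same two lemmas show that open values are mutated
often enough.

\begin{lemma}\label{lem:progress}
Consider any of the eight variants with $n\ge2$ and $N\ge4(n+1)$. Condition on
the run up to the selection of parents from~$P_t$, and let $v$ be an open value
of the first front of~$P_t$. Then there is an $x\in P_t$ of value $v$ such that
the following holds for every $B\subseteq[1..n]$. With probability at least
$|B|/(cn)$, some offspring in $Q_t$ arises from $x$ by flipping a single bit
whose position is in~$B$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gap}, the first front contains an $x$ of value $v$ with
crowding distance at least $2/n$. By Lemma~\ref{lem:few}, at most $2n+3$ other
individuals of this front have such a crowding distance, and $x$ is preferred to
all the rest of~$P_t$. So $x$ beats a uniformly random opponent with probability
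at least
\[
1-\frac{2n+3}{N-1}\ge\frac{2n}{4n+3}\ge\frac4{11}.
\]
Each selection scheme therefore offers $r$ independent trials, each selecting $x$
with probability at least~$s$, where $rs\ge8/11$. Indeed, we can take for $(r,s)$
the pairs $(1,1)$, $(N,\frac1N)$, $(N,\frac2N\cdot\frac4{11})$, and
$(2,\frac4{11})$, in the order in which the schemes were defined.

Let $z=|B|/n$. With either operator, a mutation flips a position in $B$ and no
other bit with probability at least $z(1-\frac1n)^{n-1}\ge z/e$. The probability
that some trial selects $x$ and mutates it in this way is thus at least
\[
1-\Big(1-\frac{sz}{e}\Big)^{r}
\ge1-\exp\Big(-\frac{8z}{11e}\Big)
\ge z\Big(1-\exp\Big(-\frac{8}{11e}\Big)\Big)\ge\frac zc .
\]
Here we used concavity in $z\in[0,1]$ and $1-\exp(-\frac8{11e})>0.234>1/c$.
\end{proof}

The case $n=1$ is trivial for both benchmarks. The two strings are incomparable
and every mutation flips the only bit, so $T\le1$ by Lemma~\ref{lem:keep}. This
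satisfies the bounds of Theorems~\ref{thm:omm} and~\ref{thm:lotz}, and we assume
$n\ge2$ in their proofs.

\begin{theorem}\label{thm:omm}
Consider any of the eight variants of the \NSGA with $N\ge4(n+1)$ on \omm. Then
$E[T]\le cn(\ln n+1)+1$, and for all $\delta\ge0$,
\[
\Pr[T\ge(1+\delta)\,cn\ln n]\le2n^{-\delta}.
\]
\end{theorem}

\begin{proof}
Identify the value $(n-k,k)$ with~$k$, and fix a $k_0$ covered by~$P_0$. By
Lemma~\ref{lem:keep}, every value that appears in $R_t$ is covered by all later
parent populations. Let $[a_t..b_t]$ be the maximal interval that contains $k_0$
and is covered by~$P_t$. This interval never shrinks.

If $a_t>0$, then $a_t$ is open. By Lemma~\ref{lem:progress}, with $B$ the
positions of the $a_t$ ones of~$x$, we have $a_{t+1}\le a_t-1$ with probability
at least $a_t/(cn)$. Hence $E[a_{t+1}]\le(1-\frac1{cn})E[a_t]$. By symmetry, the
same holds for $n-b_t$. Since $a_0+(n-b_0)\le n$, Markov's inequality gives
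\[
\Pr[T>t]=\Pr[a_t+(n-b_t)\ge1]\le n\exp\Big(-\frac t{cn}\Big)
\]
for all integers $t\ge0$. Summing over $t$ yields
\[
E[T]\le1+\int_0^\infty\min\{1,ne^{-t/(cn)}\}\,dt=1+cn(\ln n+1).
\]
Taking $t=\lceil(1+\delta)cn\ln n\rceil-1$ yields the tail bound, because
$e^{1/(cn)}\le2$.
\end{proof}

Theorems~2 and~6 of~\cite{ZD23} state $E[T]\le Kn(\ln n+1)$ and the above tail
bound with $K$ in place of~$c$. There $K=\frac{2e^2}{e-1}$ for fair and uniform
selection, and $K=\frac{200e}3$ for tournaments. Both theorems follow, since
$K>2c$.

\section{Runtime of the \NSGA on \lotz}\label{sec:lotz}

In the \lotz function~\cite{LTZ04}, $f_1(x)$ is the number of leading ones and
$f_2(x)$ is the number of trailing zeros of~$x$. The Pareto front is
$\{(n-j,j)\mid j\in[0..n]\}$, and $1^{n-j}0^j$ is the only string of value
$(n-j,j)$. The first front of a population may now contain values that are not on
the Pareto front. Lemmas~\ref{lem:keep} and~\ref{lem:progress} allow for this, so
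we can simply climb to $1^n$ and then walk along the Pareto front.

\begin{theorem}\label{thm:lotz}
Consider any of the eight variants of the \NSGA with $N\ge4(n+1)$ on \lotz. Then
$E[T]\le2cn^2$, and for all integers $m\ge2n$ and all $\delta\ge0$,
\[
\Pr[T\ge(1+\delta)\,cmn]\le\exp\Big(-\frac{\delta^2(m-1)}{2(1+\delta)}\Big).
\]
\end{theorem}

\begin{proof}
We define the \emph{level} $L\in[0..2n]$ of a population. If the population does
not contain $1^n$, then $L$ is its largest $f_1$-value. Otherwise $L=n+j$, where
$j$ is maximal such that $(n,0),(n-1,1),\dots,(n-j,j)$ are all covered. Level
$2n$ means that the Pareto front is covered. The level depends only on the values
in the first front. So by Lemma~\ref{lem:keep}, $P_{t+1}$ has the level of $R_t$,
which is at least that of~$P_t$.

Let $P_t$ have level $L<2n$. If $L<n$, then the value $v$ of its first front with
$v_1=L$ is open, and flipping bit $L+1$ in any string of value $v$ raises the
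level. If $L=n+j$, then $v=(n-j,j)$ is open, and flipping bit $n-j$ of
$1^{n-j}0^j$ raises the level. By Lemma~\ref{lem:progress}, the level therefore
rises with probability at least $\rho=1/(cn)$, whatever happened before.

Hence $T$ is stochastically dominated by the time to collect $2n$ successes in
independent trials with success probability~$\rho$. This gives
$E[T]\le2n/\rho=2cn^2$. For the tail bound, let
$t=\lceil(1+\delta)m/\rho\rceil-1$, and let $X$ be the number of successes in $t$
trials. Its mean is $\mu=\rho t\ge(1+\delta)(m-1)$. By~\eqref{eq:chernoff} with
$\varepsilon=\delta/(1+\delta)$,
\[
\Pr[T>t]\le\Pr[X\le m-1]\le\Pr\Big[X\le\frac{\mu}{1+\delta}\Big]
\le\exp\Big(-\frac{\delta^2(m-1)}{2(1+\delta)}\Big).\qedhere
\]
\end{proof}

With $m=2n$, this implies Theorem~8 of~\cite{ZD23}, since
$2c<\frac{2e^2}{e-1}$. With $m=3n$, it implies Theorem~9 there, since $2c<15e$
for the expectation and $3c<\frac{100e}3$ for the tail bound.

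\section{An Exponential Lower Bound for Small Population Size}\label{sec:lb}

We return to \omm and again identify the value of $x$ with $|x|\in[0..n]$. As
in~\cite{ZD23}, we take $N=n+1$, fair selection, and one-bit mutation. Asymptotic
statements refer to $n\to\infty$.

The idea is as follows. In a short block of values with few parents, mutation has
a constant chance to leave some value with zero or two individuals in~$R_t$. Zero
individuals mean that the value is lost. For two such values with two individuals
each, the random tie-breaking has a constant chance to put both individuals of
one value ahead of both individuals of the other. Then the two values cannot both
be kept exactly once, no matter where the selection makes its cut.

\begin{lemma}\label{lem:lose}
Let $\gamma=10^{-14}$. For every population $P_t$, with probability
$1-\exp(-\Omega(n))$ the population $P_{t+1}$ misses at least $\gamma(n+1)$
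values. The implicit constant does not depend on~$P_t$.
\end{lemma}

\begin{proof}
To break the ties in the survival selection, give each parent and each offspring
an independent key, uniform in $[0,1]$. Among individuals of equal crowding
distance, smaller keys are preferred.

Choose at least $n/5-2$ disjoint \emph{blocks} of four consecutive values in
$[n/10,9n/10]$. Call a block \emph{light} if at most five parents (members
of~$P_t$) have their value in it. At most $(n+1)/6$ blocks are not light, so we
can form $M\ge n/60-2$ disjoint pairs of light blocks.

The \emph{center} $k$ of a light block is the one of its two middle values that
has fewer parents (either one in case of equality). So $k$ has at most two
parents, and if it has exactly one, then a neighboring value has a parent as
well. Offspring of value $k$ can only come from parents of value $k\pm1$, and
these values lie in the block. Each of these at most five parents produces an
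offspring of value $k$ with a probability between $1/10$ and $9/10$,
independently of the others. We ask that exactly one of them does so if $k$ has
one parent, and that none does so otherwise. This shows that with probability at
least $10^{-5}$, the population $R_t$ has zero or two individuals of value~$k$.

Call one of the $M$ pairs, with centers $k<k'$, \emph{bad} if
\begin{itemize}
\item[(a)] each of $k$ and $k'$ is the value of zero or two individuals of $R_t$,
and
\item[(b)] all individuals of value $k$ in $R_t$ have smaller keys than all those
of value~$k'$.
\end{itemize}
Given~(a), the probability of~(b) is at least $1/\binom42$. So a pair is bad with
probability at least $p=10^{-10}/6$. This event depends only on the mutations of
the parents in the two blocks and on the keys of these parents and their
offspring. The $M$ events are therefore independent. By~\eqref{eq:chernoff}, at
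least $pM/2$ pairs are bad with probability at least $1-\exp(-pM/8)$.

Among the eight values of a bad pair, at least one does not occur exactly once
in~$P_{t+1}$. Suppose otherwise. Then $R_t$ covers all eight, so by~(a) it has
exactly two individuals of value~$k$. In both sorted lists, these two stand
between an individual of value $k-1$ and one of value $k+1$. Each thus has
crowding distance $2/D$, where $D$ is the difference between the largest and the
smallest value in~$R_t$. The same holds for the two individuals of value~$k'$.
One of the latter survives, so by~(b) both individuals of value $k$ survive, a
contradiction.

Finally, $P_{t+1}$ has as many members as there are values. The missing values
are therefore at least as numerous as the values that occur more than once. If
$pM/2$ pairs are bad, then at least $pM/4\ge10^{-10}(n-120)/1440$ values are
missing. This is at least $\gamma(n+1)$ for large~$n$.
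\end{proof}

A union bound now gives Theorem~12 of~\cite{ZD23}.

\begin{theorem}\label{thm:lb}
Consider the \NSGA with $N=n+1$, fair selection, and one-bit mutation on \omm.
There are constants $\beta,\gamma>0$ such that with probability
$1-\exp(-\Omega(n))$, every population $P_t$ with $t\le e^{\beta n}$ covers at
most a fraction $1-\gamma$ of the Pareto front.
\end{theorem}

\begin{proof}
By~\eqref{eq:chernoff} and symmetry, all members of $P_0$ have their value in
$[n/4,3n/4]$ with probability at least $1-2Ne^{-n/16}$. In this case, $P_0$
covers at most $n/2+1$ values. Choose $\beta>0$ such that the failure probability
in Lemma~\ref{lem:lose} is at most $e^{-2\beta n}$ for large~$n$. Then the
probability of a failure in one of the first $\lfloor e^{\beta n}\rfloor$
iterations is at most $e^{-\beta n}$.
\end{proof}

\section{Conclusion}\label{sec:con}

The runtime results of~\cite{ZD23} follow from two short arguments. The crowding
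distances in a front have a bounded finite part, so only few individuals can
compete with one that borders a gap. And a population with no spare places has to
keep every value exactly once, which random mutation and random tie-breaking
prevent in many places independently. Lemmas~\ref{lem:few}--\ref{lem:progress}
use nothing about the objectives except that they take values in $[0..n]$, so
they can be applied directly to other such problems.

\end{document}
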